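\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Zk}{\mathbb Z_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calL}{\mathcal L}

\title{Unique Games Hardness Above Two for Constrained Correlation Clustering\\
with a Large Constant Weight Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

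\begin{document}
\maketitle

\begin{abstract}
Cao and Xu recently gave a $(2+\eps)$-approximation for unweighted constrained
correlation clustering. They asked whether this guarantee survives when the
disagreement weights are $1$ and a fixed constant $c$. We answer negatively under
the Unique Games Conjecture: there is a constant $\delta>0$ such that, for every
sufficiently large constant $c$, approximation within $2+\delta$ is NP-hard, even
without must-links. Our $\delta$ is very small. The previous lower bound was
$2-\eps$, inherited from vertex cover.

Under the same conjecture, factor two on the positive disagreements remains out of
reach even if any fixed factor is allowed on the negative ones, provided $c$ is
large enough in terms of that factor. Hardness above two also follows for
correlation clustering with asymmetric classification errors, for a sufficiently
small constant asymmetry parameter.

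The reduction loses a factor of two on the positive pairs in two different ways.
To avoid any further loss on them, a partition must solve a covering problem, and
it pays for the cover on the negative pairs.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An instance of weighted correlation clustering~\cite{bbc} assigns a sign and a
weight to every pair of a vertex set $V$. For a partition $\calP$ of $V$, let
$\cost^+(\calP)$ be the weight of the positive pairs that it separates, and let
$\cost^-(\calP)$ be the weight of the negative pairs that it keeps together.
The objective is to minimize
\[
 \cost(\calP)=\cost^+(\calP)+\cost^-(\calP).
\]
In the constrained problem, some pairs are also designated as \emph{must-links} or
\emph{cannot-links}. A partition is \emph{feasible} if it separates no must-link
and separates every cannot-link. We speak of a \emph{$\{1,c\}$-instance} when every
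pair has weight $1$ or $c$.

For unit weights, van Zuylen and Williamson~\cite{vzw} obtained ratio three, and
Azizeddin et al.~\cite{akv} went below $16/7$. Cao and Xu~\cite{cx} then reached
$2+\eps$. Under the Unique Games Conjecture (UGC)~\cite{khot}, the constant two is
optimal~\cite{adriaens,akv,cx}. Ratio $2+\eps$ is also attainable for weights in a
fixed positive range when there are no hard constraints. This follows from the
bounded-weight separation oracle of Garc\'ia-Soriano and Schohn~\cite{gs} and the
factor-two rounding of the cluster LP~\cite{clusterlp,fll}.

Cao and Xu~\cite[concluding remarks]{cx} asked whether one can allow both features
at once: is there a $(2+\eps)$-approximation for constrained $\{1,c\}$-instances
when $c$ is fixed? For large $c$ there is none, assuming the UGC and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$.\footnote{A proof of the UGC has been
announced in~\cite{openai}. We keep the conjecture as an explicit hypothesis.}

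\begin{theorem}\label{thm:main}
Assume the UGC. There are constants $\delta>0$ and $c_0$ such that, for every fixed
rational $c\ge c_0$, it is NP-hard to approximate constrained correlation clustering
on $\{1,c\}$-instances within a factor of $2+\delta$. This holds even when there are
no must-links.
\end{theorem}

To our knowledge, this is the first hardness factor above two for a constant weight
ratio. We do not compute $\delta$ or $c_0$. The first is very small, and the second
depends on the parameters of the unique game.

Up to a small error, the rounding in~\cite{cx} pays twice the positive part of its
LP objective and once the negative part. One might hope to accommodate weights by
paying more for the negative part alone. No constant factor on that part works for
all weight ratios.

\begin{theorem}\label{thm:bicriteria}
Assume the UGC. For every $\beta\ge1$ there are $\delta\in(0,1)$ and $c_0$ such that
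the following holds for every fixed rational $c\ge c_0$. Given a number $\Theta$ and
a $\{1,c\}$-instance with cannot-links and no must-links, it is NP-hard to
distinguish between these cases:
\begin{enumerate}[(i)]
\item some feasible partition $\calP$ has
      $(2+\delta)\cost^+(\calP)+\beta\cost^-(\calP)\le\Theta$;
\item every feasible partition has cost greater than $\Theta$.
\end{enumerate}
\end{theorem}

The model of asymmetric classification errors of Jafarov et al.~\cite{jkmm} has no
hard constraints. After scaling, its positive weights lie in $[\alpha,1]$ and its
negative weights are at least $\alpha$. Large negative weights can play the role of
cannot-links.

\begin{corollary}\label{cor:asym}
Assume the UGC. There are constants $\alpha,\delta>0$ such that correlation
clustering with asymmetric classification errors and parameter $\alpha$ is NP-hard
to approximate within $2+\delta$.
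\end{corollary}

\paragraph{Our techniques.}
The known reductions from vertex cover hide an independent set containing half of a
graph. The intended partition saves half of the positive pairs incident to that
graph, whereas an algorithm saves almost none. This gives factor two and no more.
We use a second source of factor two as well. The intended partition divides a
product space according to one hidden coordinate, and a partition that favors no
coordinate must cut twice as many pairs.

We combine the two in a single gadget. The intended partition covers the product
space exactly, with disjoint subcubes. A partition that favors no coordinate must use
overlapping subcubes, and it needs many more of them to cover nearly everything.
Negative pairs charge for each subcube used. Their contribution grows by more than a
factor of two, which lifts the overall ratio above two.

A constant weight ratio imposes a further requirement. Pairs that the reduction
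would like to ignore still have weight one, so the intended clusters must have
bounded size before the vertex cover instance is inserted. Standard long-code
reductions have very large intended clusters. We hide the coordinate by a local
construction on a power of a bounded-degree unique game.

\paragraph{Related work.}
With unrestricted weights, no constant ratio is possible under the
UGC~\cite{ckkrs}. Cao and Xu~\cite{cx} transferred this to two weights, but their
weight ratio grows with the number of vertices. For asymmetric classification
errors, Jafarov et al.~\cite{jkmm} gave a $(3+2\ln(1/\alpha))$-approximation and an
$\Omega(\log(1/\alpha))$ lower bound on the LP integrality gap.

Several of our tools have a long history. Clustering by random priorities comes from
Broder~\cite{broder} and Kleinberg and Tardos~\cite{kt}. Bavarian et
al.~\cite{bavarian} proved it optimal for correlated sampling from a large universe.
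Long codes turn gaps for labeling and partitioning problems into hardness
in~\cite{evw,mnrs}. As in~\cite{ckkrs}, we decode through influential
coordinates~\cite{kkl}. The contrast between one exact cover and many overlapping
sets is that of Feige's partition systems~\cite{feige}. Our decomposition of clusters
is in the spirit of Bourgain's theorem~\cite{friedgut}. It combines global
hypercontractivity~\cite{hopkins,kllm} with the greedy spread approximation of
Kupavskii and Zakharov~\cite{kz}.

\section{Overview of techniques and main ideas}\label{sec:overview}

We first define the gadget and state its guarantee. We then explain how the reduction
enforces the two hypotheses of that guarantee. We write $u\sim v$ when $u$ and $v$
share a cluster. Random choices are uniform and independent unless stated otherwise.

\subsection{Points and probes}

Let $\Omega$ be a set of size $q$, and index the coordinates of $\Omega^k$ by $\Zk$.
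For $u\in\Omega^k$, let $u^{(i)}$ be obtained by replacing $u_i$ with a random element
of $\Omega$.

\begin{definition}[Gadget]\label{def:gadget}
The gadget with parameters $k,w,\Omega$ has two kinds of vertices.
A \emph{point} is an element of $\Omega^k$. A \emph{probe} is a triple
$v=(j,\omega,y)$, where $j\in\Zk$, $\omega\in\Omega$, and
$y=(y_i^0,y_i^1)_{i\ne j}\in(\Omega^2)^{k-1}$. A \emph{random neighbor} of $v$ is the
point $u$ with $u_j=\omega$ and $u_i=y_i^{b_i}$ for $i\ne j$, where the $b_i$ are
random bits. The $q$ probes with the same $j$ and $y$ form a \emph{bundle}.
A partition of the gadget has cost
\begin{equation}\label{eq:gadget}
 \Phi=2\sum_i\Prob[u\not\sim u^{(i)}]
      +\sum_j\Prob[u\not\sim v]
      +w\sum_j\Prob[y\ne y',\ (j,\omega,y)\sim(j,\omega,y')].
\end{equation}
In the second sum, $v=(j,\omega,y)$ for random $\omega,y$, and $u$ is a random
neighbor of $v$. This $u$ is a uniform point.
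\end{definition}

Thus $\Phi$ is the disagreement cost of a weighted signed graph. The first two sums
come from positive edges and the third from negative edges. Put
\[
 I_i=\Prob[u\not\sim u^{(i)}],\qquad I=\sum_i I_i .
\]
A partition is \emph{balanced} if $I_i\le(I+1)/k$ for every $i$. It is
\emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item any two points in one cluster agree in some coordinate, and
\item a cluster containing a point contains at most one probe from each bundle.
\end{enumerate}

\begin{theorem}\label{thm:gadget}
For every $h\ge1$ there are a rational $w\in(0,1/(2h)]$ and an integer $k\ge6$ with
the following property. If $q\ge k^2$, every balanced admissible partition of the
gadget has $\Phi\ge k+3+hw$.
\end{theorem}

\subsection{Why the ratio exceeds two}

This subsection is motivation only, and it omits lower-order terms.

The intended solution picks a coordinate $j^*$ and clusters the points according to
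$u_{j^*}$. A probe with $j=j^*$ joins the cluster of all its neighbors. Every other
probe has its neighbors in two clusters. The intended solution splits this probe and
sends one half to each. Half of its positive edges are then saved. Its negative edges
almost never cost anything, because their other endpoints go to unrelated clusters.

A natural balanced partition orders all pairs $(j,\omega)$ at random. Each point $u$
joins the cluster of the first of its pairs $(j,u_j)$. Resampling a coordinate can
remove the winning pair or create a better one, so $I$ is about two. Let the probes
$(j,\omega,y)$ join the cluster of $(j,\omega)$ whenever that pair is in the first
$t/k$ fraction of the order. These clusters miss an $e^{-t}$ fraction of the points.
Table~\ref{tab:costs} compares the costs.

\begin{table}[ht]
\centering
\caption{Approximate values of the three terms of~\eqref{eq:gadget}.}
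\label{tab:costs}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & point--point & point--probe & probe--probe & total\\
\midrule
Intended solution & $2$ & $(k-1)/2$ & $w$ & $(k+3)/2+w$\\
Random order & $4$ & $k-1+e^{-t}$ & $tw$ & $k+3+e^{-t}+tw$\\
\bottomrule
\end{tabular}
\end{table}

For every $t$ we have $e^{-t}+tw\ge w\ln(1/w)$, which is much larger than $2w$ when
$w$ is small. Theorem~\ref{thm:gadget} says that every balanced admissible partition
incurs an excess of this kind.

\subsection{Enforcing balance and admissibility}

To enforce balance, we glue many gadgets together along a unique game. A good
labeling of the game selects $j^*$ consistently in almost all of them. If there is no
good labeling, every cheap partition is balanced on almost all gadgets.

To enforce admissibility, we replace each vertex with a cloud indexed by a graph $Q$.
The edges of $Q$ become cannot-links between the clouds of a bundle. If $Q$ is almost
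bipartite, probes can be split in half as intended. If $Q$ has no large independent
set, random representatives of the clouds satisfy (A2) with high probability.

\paragraph{Organization.}
Section~\ref{sec:structure} studies partitions of the points, and
Section~\ref{sec:gadget} proves Theorem~\ref{thm:gadget}.
Section~\ref{sec:balance} enforces balance. Section~\ref{sec:reduction} builds the
$\{1,c\}$-instance and proves the results stated in the introduction.
Section~\ref{sec:remarks} lists the questions that remain.

\section{Partitions with no influential coordinate}\label{sec:structure}

Fix a partition of $\Omega^k$, and let $\mu$ be the uniform measure. A \emph{line in
direction $i$} consists of $q$ points that agree outside coordinate $i$. Define
\[
 x_i(u)=\Prob[u^{(i)}\not\sim u\mid u],\qquad J=\sum_i\E[x_i^2].
\]
Thus $1-x_i(u)$ is the density of the cluster of $u$ on its line. We have
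$I_i=\E[x_i]$ and $J\le I$.

A \emph{partial assignment} $z$ fixes the coordinates in a set $\dom z$, whose size
we denote by $|z|$. We write $z\subseteq u$ if $u$ extends $z$. Put
$\mu(z)=q^{-|z|}$, and let $z_{-i}$ be $z$ with coordinate $i$ removed. Conditioning on
$z$ means conditioning on $z\subseteq u$.

We use the orthogonal Efron--Stein decomposition $f=\sum_Tf^{=T}$, and write
$f^{\le d}=\sum_{|T|\le d}f^{=T}$ and $f^{>d}=f-f^{\le d}$. If $\E_i$ averages over
coordinate $i$, then $f-\E_if=\sum_{T\ni i}f^{=T}$. Our one analytic input is global
hypercontractivity~\cite{kllm}. The following form is the product-space case
of~\cite[Theorem~1.2]{hopkins}, for the fourth norm.

\begin{theorem}[\cite{hopkins,kllm}]
For every $d$ there is a constant $C_d$ such that, for every finite set $\Omega$,
every $n$, and every $f:\Omega^n\to\mathbb R$,
\[
 \|f^{\le d}\|_4^4\le C_d\,\|f\|_2^2\,\max_{|z|\le d}\E[f^2\mid z].
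\]
\end{theorem}

H\"older's inequality gives $\|f^{\le d}\|_2^2\le\|f\|_{4/3}\|f^{\le d}\|_4$.
Consequently, whenever $|f|\le1$,
\begin{equation}\label{eq:level}
 \|f^{\le d}\|_2^2\le\|f\|_1
 \Bigl(C_d\max_{|z|\le d}\E\bigl[|f|\bigm|z\bigr]\Bigr)^{1/4}.
\end{equation}

\subsection{Decomposing clusters into pieces}

We first split most of each cluster into pieces that are dense in subcubes. Resampling
a fixed coordinate of a piece will almost always leave the cluster.

\begin{lemma}[Pieces]\label{lem:pieces}
For every $\eps\in(0,1)$ there are $d$ and $\gamma>0$ with the following property.
Suppose $I\le4$ and every cluster has measure less than $\gamma$. Then there are
disjoint sets $K$, called \emph{pieces}, each contained in a cluster, and partial
assignments $z_K$ with $1\le|z_K|\le d$, such that:
\begin{enumerate}[(i)]
\item Every point of $K$ extends $z_K$, and $\mu(K)\ge\gamma\mu(z_K)$. Distinct pieces
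      of one cluster have distinct assignments.
\item The pieces have total measure at least $1-\eps$.
\item For $u\in K$, put $\tilde x_i(u)=1$ if $i\in\dom z_K$, and
      $\tilde x_i(u)=\Prob[u^{(i)}\notin K\mid u]$ otherwise. Outside the pieces, put
      $\tilde x_i=x_i$. Then $\tilde x_i\ge x_i$ and
      $\sum_i\E[\tilde x_i-x_i]\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $d\ge16/\eps^2$ and $\gamma_0>0$ with
$(C_d\gamma_0)^{1/4}\le\eps^2/4$. Put $\zeta=\eps/(2d)$ and $\gamma=\gamma_0\zeta^d$.

Process each cluster $S$, starting with $A=S$. As long as $\mu(A\mid z)>\gamma_0$ for
some $z$ with $|z|\le d$, choose $z$ maximizing $\zeta^{|z|}\mu(A\mid z)$ subject to
$|z|\le d$. Remove the piece $K=\{u\in A:z\subseteq u\}$ from $A$, and set $z_K=z$. Let
$A_K$ denote the set $A$ just before this removal. The maximum exceeds $\gamma$, so
$\mu(K)\ge\gamma\mu(z)$. Also $z$ is nonempty, because $\mu(S)<\gamma$. No point left in
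$A$ extends $z$, so $z$ is not chosen again. This proves~(i). Maximality also gives
\begin{equation}\label{eq:critical}
 \mu(A_K\mid z_{-i})\le\zeta\,\mu(A_K\mid z)\qquad(z=z_K,\ i\in\dom z).
\end{equation}

Let $S'$ be what remains of $S$ at the end. By~\eqref{eq:level},
$\|\ind_{S'}^{\le d}\|_2\le(\eps/2)\sqrt{\mu(S)}$. Hence
\[
 \mu(S')=\langle\ind_{S'},\ind_S\rangle
 \le\frac\eps2\,\mu(S)+\sqrt{\mu(S)}\,\|\ind_S^{>d}\|_2 .
\]
Moreover,
$d\sum_S\|\ind_S^{>d}\|_2^2\le\sum_S\sum_i\|\ind_S-\E_i\ind_S\|_2^2=I\le4$.
By Cauchy--Schwarz, $\sum_S\mu(S')\le\eps/2+\sqrt{4/d}\le\eps$. This proves~(ii).

For~(iii), the inequality $\tilde x_i\ge x_i$ is immediate. Put $u'=u^{(i)}$. Call
$(u,u')$ \emph{exceptional} if $u\sim u'$, the point $u$ lies in a piece $K$, and
either $i\in\dom z_K$ or $u'\notin K$. This event has probability
$\E[\tilde x_i-x_i]$. Call $(u,u')$ \emph{forward} if $u$ lies in a piece $K$ with
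$i\in\dom z_K$ and $u'\in A_K$. By~\eqref{eq:critical}, the probability of a forward
pair, summed over $i$, is at most
\[
 \sum_K\sum_{i\in\dom z_K}\mu(z_K)\,\mu\bigl(A_K\mid(z_K)_{-i}\bigr)
 \le d\zeta\sum_K\mu(K)\le\frac\eps2 .
\]

Now take an exceptional pair with $u\in K$. Suppose first that $u'\in A_K$. If
$i\notin\dom z_K$, then $u'$ extends $z_K$ and lies in $K$, a contradiction. So the
pair is forward. Otherwise, $u'$ lies in an earlier piece $K'$ of the same cluster.
Then $u\in A_{K'}\setminus K'$, which forces $i\in\dom z_{K'}$. So $(u',u)$ is forward.
The pairs $(u,u')$ and $(u',u)$ have the same distribution, and (iii) follows.
\end{proof}

\subsection{The second unit of influence}

The fixed coordinates of the pieces contribute about one unit to $J$. We now find a
further unit in $I-J$. It comes from lines that lie mostly in a single cluster. The
next lemma will show that almost every point has a fixed coordinate whose line is of
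this kind.

\begin{lemma}\label{lem:hot}
For all $d\ge0$, $\kappa\ge1$, and $\eps>0$ there is $\tau>0$ with the following
property, for every $k$ and $\Omega$. Let $B_i\subseteq\Omega^k$ be a union of lines in
direction $i$, with $\mu(B_i)\le\tau$ for each $i$ and $\sum_i\mu(B_i)\le\kappa$. Let
$\calZ$ be a set of partial assignments with $1\le|z|\le d$ and
$\sum_{z\in\calZ}\mu(z)\le\kappa$. Then
\[
 \Prob\bigl[\exists z\in\calZ:\ z\subseteq u
       \text{ and }u\in B_i\text{ for all }i\in\dom z\bigr]\le\eps .
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, the set $\calZ$ is empty. For $d\ge1$, choose
$\lambda\in(0,1]$ with $\kappa\sqrt{2^d\lambda}\le\eps/3$. Call a nonempty partial
assignment $p$ \emph{popular} if
\[
 \sum_{z\in\calZ:\ p\subsetneq z}\mu(z)\ge\lambda\,\mu(p).
\]
Popular assignments have size at most $d-1$, and their measures sum to at most
$2^d\kappa/\lambda$. If the event holds for $z$, it also holds for every nonempty
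restriction of $z$. Apply the induction hypothesis to the popular assignments, with
parameters $(d-1,\,2^d\kappa/\lambda,\,\eps/3)$. For small enough $\tau$, the members of
$\calZ$ with a popular restriction contribute at most $\eps/3$.

Assign each remaining $z$ to one coordinate of its domain. Let $\calZ_i$ be the set
assigned to $i$, and put
\[
 f_i(u)=\frac1q\sum_{z\in\calZ_i}\ind[z_{-i}\subseteq u].
\]
Then $\sum_i\E f_i\le\kappa$. Membership in $B_i$ does not depend on $u_i$, so the
remaining assignments contribute at most $\sum_i\E[\ind_{B_i}f_i]$.

For $z,z'\in\calZ_i$, the indicators of $z_{-i}$ and $z'_{-i}$ can have positive
covariance only if these assignments are consistent and have a nonempty common part
$p$. The corresponding term of $\Var f_i$ is then at most $\mu(z)\mu(z')/\mu(p)$. This
$p$ is a proper restriction of both $z$ and $z'$, and it is not popular. Summing over
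$z'$, then $p$, then $z$ gives $\Var f_i\le2^d\lambda\,\E f_i$. Therefore
\[
 \sum_i\E[\ind_{B_i}f_i]
 \le\sum_i\mu(B_i)\,\E f_i+\sum_i\sqrt{\mu(B_i)\Var f_i}
 \le\tau\kappa+\kappa\sqrt{2^d\lambda}.
\]
This is at most $2\eps/3$ when $\tau\le\eps/(3\kappa)$.
\end{proof}

\begin{lemma}\label{lem:second}
For every $\eps\in(0,1)$, the following holds for all sufficiently large $k$ and every
$\Omega$. If all clusters have measure at most $1/k$, if $I\le4$, and if $I_i\le5/k$ for
every $i$, then $I\ge J+1-\eps$.
\end{lemma}

\begin{proof}
Put $\eps'=\eps/6$, and take the pieces of Lemma~\ref{lem:pieces} for $\eps'$. Call a
line \emph{cold} if one cluster has density at least $1-\eps'$ on it. Let $B_i$ be the
union of the other lines in direction $i$. On $B_i$ we have $x_i>\eps'$, so
$\mu(B_i)\le I_i/\eps'$. Also $\sum_K\mu(z_K)\le1/\gamma$. For large $k$, we may therefore
apply Lemma~\ref{lem:hot} with error $\eps'$ and $\kappa=\max\{4/\eps',1/\gamma\}$.
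Outside a set of measure $2\eps'$, every point lies in a piece $K$ and on a cold line in
some direction $i\in\dom z_K$.

If such a point belongs to the majority cluster of that line, then
$\tilde x_i-x_i\ge1/2$ there. By Lemma~\ref{lem:pieces}(iii), these points have measure
at most $2\eps'$. Thus a set of measure at least $1-4\eps'$ consists of points that are
in the minority on some cold line.

On a cold line with majority density $p$, the average of $x_i(1-x_i)$ is at least
$p^2(1-p)\ge(1-\eps')^2(1-p)$. Summing over all cold lines gives
\[
 I-J=\sum_i\E[x_i(1-x_i)]\ge(1-\eps')^2(1-4\eps')\ge1-\eps.\qedhere
\]
\end{proof}

\subsection{A piece meets many probes}

The last lemma of this section concerns a set whose points rarely have a direction in
which they are likely to leave it. Such a set occupies a noticeable part of many
binary subcubes. This will force a cluster to accept many probes or cut many edges.

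\begin{lemma}\label{lem:walk}
Let $K\subseteq\Omega^n$ be nonempty, and put
\[
 r=\sum_i\E_{u\in K}\Prob[u^{(i)}\notin K\mid u],\qquad
 s=\sum_i\E_{u\in K}\bigl(\Prob[u^{(i)}\notin K\mid u]\bigr)^2 .
\]
For $y\in(\Omega^2)^n$, let $\psi(y)$ be the fraction of $b\in\{0,1\}^n$ with
$(y_i^{b_i})_i\in K$. For every set $Y\subseteq(\Omega^2)^n$ and every $L\ge1$,
\[
 \E_y\bigl[\psi(y)\ind[y\in Y]\bigr]\ge2^{-L}\bigl(\Prob[y\in Y]-s-2r/L\bigr).
\]
\end{lemma}

\begin{proof}
Choose $y$ at random, and start a walk at an independent uniform point of $K$. At step
$i=1,\dots,n$, call a bit $b$ \emph{available} if replacing coordinate $i$ of the current
point by $y_i^b$ gives a point of $K$. If no bit is available, the walk dies. Otherwise
it makes the replacement for a random available bit. The step is \emph{forced} if
exactly one bit is available.

After any number of steps, the walk is alive at any given point of $K$ with probability
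at most $1/|K|$. Indeed, $(y_i^0,y_i^1)$ is independent of the earlier steps. By
symmetry, step $i$ spreads the surviving mass of each line evenly over the points of $K$
on that line, which preserves the bound.

It follows that the walk dies with probability at most $s$, and that it makes at most
$2r$ forced steps in expectation. Say that it \emph{succeeds} if it survives and makes
at most $L$ forced steps. It fails with probability at most $s+2r/L$.

Now fix $y$ and the starting point. A successful walk is determined by its bit
sequence $b$, and it has probability at most $2^{L-n}$. Its endpoint $(y_i^{b_i})_i$
lies in $K$. So the conditional probability of success is at most $2^L\psi(y)$.
Multiplying by $\ind[y\in Y]$ and averaging proves the lemma.
\end{proof}

\section{The cost of a balanced partition}\label{sec:gadget}

We combine the lemmas above. Either $J$ is noticeably larger than one, which is already
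expensive, or most points lie in pieces with a single fixed coordinate. In the second
case there are many such pieces, and each of them incurs a charge.

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Choose an integer $L$ so large that $w=2^{-L}$ satisfies
\begin{equation}\label{eq:L}
 (4h+5)w+40/L\le4^{-4(h+1)} .
\end{equation}
In particular, $hw\le1/2$. Put $\eps=w/20$. Choose $k\ge5/\eps$ large enough for
Lemma~\ref{lem:second}, and such that $1/k$ is less than the constant $\gamma$ of
Lemma~\ref{lem:pieces}. Fix a balanced admissible partition. We apply the notation of
Section~\ref{sec:structure} to its restriction to the points.

\emph{Edges between points and probes.}
Consider the second sum in~\eqref{eq:gadget}. Fix $j$, $y$, and the bits $b_i$, and let
$\omega$ vary. Then $u$ runs through a line while $v$ runs through a bundle. By (A2),
different values of $\omega$ with $u\sim v$ give different clusters. The densities of
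these clusters on the line sum to at most one. Hence
$\E[(1-x_j(u))\ind[u\sim v]]\le1/q$. Since $1\le x^2+2(1-x)$ for all $x$, and
$q\ge k^2$, we obtain
\begin{equation}\label{eq:probe}
 \sum_j\Prob[u\not\sim v]
 \ge k-J-\frac2k+\sum_j\E\bigl[x_j(u)^2\,\ind[u\not\sim v]\bigr].
\end{equation}
If $I>4$, then $\Phi\ge2I+k-J-2/k\ge k+4-2/k$, which suffices. So assume $I\le4$. Balance
gives $I_i\le5/k$. By (A1), the points of each cluster have measure at most $k/q\le1/k$.
Lemma~\ref{lem:second} therefore gives $I\ge J+1-\eps$.

\emph{Regular pieces.}
Take the pieces of Lemma~\ref{lem:pieces}, and put
\[
 r_K=\sum_{i\notin\dom z_K}\E_{u\in K}[\tilde x_i(u)],\qquad
 s_K=\sum_{i\notin\dom z_K}\E_{u\in K}[\tilde x_i(u)^2],\qquad
 \Delta=J-1+3\eps .
\]
Since $\tilde x_i^2-x_i^2\le2(\tilde x_i-x_i)$, parts (ii) and (iii) of that lemma give
\begin{equation}\label{eq:budgets}
 0\le\sum_K\mu(K)\bigl(|z_K|-1+s_K\bigr)\le\Delta,\qquad
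 \sum_K\mu(K)\,r_K\le5 .
\end{equation}
Call $K$ \emph{regular} if $|z_K|=1$, $s_K\le1/4$, and $r_K\le L/8$.
By~\eqref{eq:budgets},
\begin{equation}\label{eq:uncovered}
 \mu(\text{points in no regular piece})\le\eps+4\Delta+40/L .
\end{equation}
Let $q\lambda_j$ be the number of regular pieces with fixed coordinate $j$, and put
$\Lambda=\sum_j\lambda_j$.

\emph{The charge for one regular piece.}
Let $K$ be regular, with $z_K$ assigning $\omega$ to $j$. Regard $K$ as a subset of
$\Omega^{k-1}$. Lemma~\ref{lem:walk} gives, for every set $Y$ of values of $y$,
\begin{equation}\label{eq:meets}
 \Prob[u\in K,\ y\in Y]\ge\frac wq\Bigl(\Prob[y\in Y]-\frac12\Bigr),
\end{equation}
where $y$ and $u$ are drawn as in the $j$th term of the second sum in~\eqref{eq:gadget}.
Let $\phi_K$ be the fraction of $y$ for which the probe $(j,\omega,y)$ lies in the
cluster of $K$. Taking $Y$ to be the set of the other values of $y$ yields
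\[
 \Prob[u\in K,\ u\not\sim v]\ge\frac wq\Bigl(\frac12-\phi_K\Bigr).
\]
On $K$ we have $x_j^2\ge1-2(\tilde x_j-x_j)$. So the last sum in~\eqref{eq:probe} is at
least
\[
 \frac wq\sum_{K\text{ regular}}\Bigl(\frac12-\phi_K\Bigr)-2\eps .
\]
Pieces with the same assignment lie in different clusters, and $\Prob[y=y']\le1/q$. So
the negative term of~\eqref{eq:gadget} is at least
\[
 \frac wq\sum_{K\text{ regular}}\phi_K^2-\frac1k .
\]
We have $1/2-\phi+\phi^2\ge1/4$ for every $\phi$. Adding the three terms of $\Phi$ gives
\begin{equation}\label{eq:total}
 \Phi\ge2(J+1-\eps)+k-J-\frac3k-2\eps+\frac{w\Lambda}4
 \ge k+3+\Delta+\frac{w\Lambda}4-8\eps .
\end{equation}

\emph{Counting the regular pieces.}
Recall that $8\eps\le w$. If $\Delta\ge(h+1)w$, then~\eqref{eq:total} proves the theorem.
Otherwise, by~\eqref{eq:L} and~\eqref{eq:uncovered}, the points in no regular piece have
measure at most $4^{-4(h+1)}$.

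Taking $Y$ to be everything in~\eqref{eq:meets} shows that each regular piece has
measure at least $w/(2q)$. The pieces with fixed coordinate $j$ have total measure at
most $\E\tilde x_j\le I_j+\eps\le2\eps$. Thus $\lambda_j\le4\eps/w\le1/2$. The coordinates
of a random point are independent, so it extends no assignment of a regular piece with
probability at least
\[
 \prod_j(1-\lambda_j)\ge4^{-\Lambda}.
\]
Hence $\Lambda\ge4(h+1)$. Since $\Delta\ge0$, inequality~\eqref{eq:total} again gives
$\Phi\ge k+3+hw$.
\end{proof}

\section{Hiding the coordinate in a unique game}\label{sec:balance}

A \emph{unique game} is a bipartite multigraph $(P,E)$ with a bijection of $[R]$ on each
edge. A labeling $P\to[R]$ satisfies an edge if its bijection maps the left label to the
right label. The \emph{value} is the largest fraction of edges satisfied by one
labeling. We use the UGC in the following form: for every $\eta>0$ there are $R$ and $D$
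such that it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$,
for games with $R$ labels and maximum degree at most $D$.

The degree bound is no additional assumption, by the degree reduction of Moshkovitz and
Raz~\cite{mr}. Replace each vertex $p$ on one side with $\deg(p)$ copies, and attach the
edges at $p$ to these copies along a constant-degree bipartite expander. The value does
not decrease. By the expander mixing lemma, it increases by at most the normalized second
singular value. Doing this on each side in turn bounds all degrees.

\subsection{Gluing the gadgets}

Fix $k$, $w$, and an integer $m$. A \emph{face} is a tuple $F=(e_1,\dots,e_m)\in E^m$. A
\emph{corner} of $F$ is an element of $P^m$ that picks one endpoint of each $e_t$. Let
$\Omega_F$ be the set of the $2^m$ corners. A \emph{token} of $F$ picks, separately for each
$t$, a pair of labels satisfying $e_t$. Let $\Sigma_F$ be the set of tokens. For each
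corner $\omega$, restriction $a\mapsto a|_\omega$ is a bijection from $\Sigma_F$ to
$[R]^m$.

The \emph{span} of $u\in\Omega_F^k$ is the $m$-tuple defined as follows. Its $t$th entry is
the vertex $p$ if all $k$ corners of $u$ pick the same endpoint $p$ of $e_t$. Otherwise it
is the edge $e_t$. A token of a span picks a label for each vertex entry and a satisfying
pair for each edge entry. Restriction identifies $\Sigma_F$ with the set of tokens of the
span.

\begin{definition}[Construction]\label{def:glue}
For every face $F$ and every $g:\Sigma_F\to\Zk$, take a copy of the gadget with
$\Omega=\Omega_F$. Denote its points by $(F,g,u)$. Identify the points $(F,g,u)$ and
$(F',g',u')$ if they have the same span and there is $s\in\Zk$ such that
\[
 u'_{i+s}=u_i\ \text{ for all }i,\qquad g'=g+s\ \text{ on the tokens of the span}.
\]
Probes are never identified. The resulting vertices are called \emph{types}.
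\end{definition}

The identification is an equivalence relation. It does not merge two points of one copy,
since $g=g+s$ forces $s=0$. So a partition $\calR$ of the types induces a partition of each
copy. Let $\Phi(F,g)$ be the cost of that partition. Let $g^{(a)}$ be obtained from $g$ by
resampling the value $g(a)$, and define
\[
 \rho_{F,u}(a)=\Prob\bigl[(F,g,u)\not\sim(F,g^{(a)},u)\bigr],\qquad
 \rho_F(a)=\E_u\,\rho_{F,u}(a),
\]
where the probability is over $g$ and $g^{(a)}$. The cost of $\calR$ is
\begin{equation}\label{eq:psi}
 \Psi(\calR)=\E_{F,g}\,\Phi(F,g)+w\,\E_F\sum_{a\in\Sigma_F}\rho_F(a).
\end{equation}
This is the disagreement cost of a weighted signed graph on the types. Negative edges
join two probes, while every positive edge has a point as an endpoint. So no pair receives
both signs.

\subsection{Cheap partitions are balanced}

\begin{lemma}\label{lem:balance}
For all $k$, $\kappa\ge1$, and $\xi\in(0,1)$ there are $m$ with $2^m\ge k^2$ and $\eta_0>0$
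such that the following holds for every $R$ and $D$. Suppose the game has value at most
$\eta_0$, and a partition of the types satisfies $\E_F\sum_a\rho_F(a)\le\kappa$. Then the
partition is balanced on all but a $\xi$ fraction of the copies $(F,g)$.
\end{lemma}

\begin{proof}
Let $\theta>0$ be a constant, to be fixed below in terms of $k,\kappa,\xi$ only.

\emph{No token is influential.}
Say that $(F,u)$ \emph{overflows} if $\sum_a\rho_{F,u}(a)>\kappa/\theta$. This has
probability at most $\theta$. Put $\calL(F,u)=\varnothing$ in that case, and
$\calL(F,u)=\{a:\rho_{F,u}(a)\ge\theta\}$ otherwise. Each list has at most
$\kappa/\theta^2$ elements. For independent $u,u'\in\Omega_F^k$ and every token $a$,
\[
 \rho_F(a)\le\theta+\Prob_u[(F,u)\text{ overflows}]
   +\sqrt{\Prob_{u,u'}[\calL(F,u)\cap\calL(F,u')\ne\varnothing]}\,.
\]

Generate $u$ and $u'$ by first choosing a side, left or right, for every entry of every
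corner. These choices are independent of $F$. Except with probability $(1-4^{-k})^m$, there
is an index $t$ at which all corners of $u$ are left and all corners of $u'$ are right. Fix
the sides, such an index $t$, and all edges of $F$ other than $e_t$. The edge $e_t=pp'$ is
still uniform.

The tuple $u$ and its span depend on $e_t$ only through $p$. By
Definition~\ref{def:glue}, so does the set of labels that the tokens in $\calL(F,u)$ give
to $p$ in entry $t$. The same holds for $u'$ and $p'$. We thus obtain at most
$\kappa/\theta^2$ candidate labels for each vertex of the game. If the two lists intersect,
some pair of candidates satisfies $e_t$. Labeling each vertex with a random candidate shows
that the lists intersect with conditional probability at most $\eta_0\kappa^2/\theta^4$.
Therefore
\[
 \E_F\max_a\rho_F(a)\le2\theta+\sqrt{(1-4^{-k})^m+\eta_0\kappa^2/\theta^4}\le3\theta
\]
for large $m$ and small $\eta_0$. By Markov's inequality, all but a $2\xi/3$ fraction of the
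faces satisfy
\begin{equation}\label{eq:face}
 \sum_a\rho_F(a)\le3\kappa/\xi,\qquad \max_a\rho_F(a)\le9\theta/\xi .
\end{equation}

\emph{The influences hardly depend on $g$.}
Fix a face satisfying~\eqref{eq:face} and an index $i$. Let $f(g)=I_i(F,g)\in[0,1]$ be the
value of $I_i$ in the copy $(F,g)$. Replacing $g$ with $g^{(a)}$ can change whether
$u\sim u^{(i)}$ only if one of these two points changes cluster. Both points are uniform.
Hence $f_a=f-\E_af$ satisfies $|f_a|\le1$ and $\|f_a\|_1\le2\rho_F(a)$.

On $\Zk^{\Sigma_F}$, fixing at most $d$ coordinates increases the mean of $|f_a|$ by a factor
of at most $k^d$. So~\eqref{eq:level} gives
\[
 \Var f\le\sum_a\Bigl(\|f_a^{\le d}\|_2^2+\frac{\|f_a\|_2^2}d\Bigr)
 \le\frac{6\kappa}\xi\Bigl(\bigl(18\,C_dk^d\theta/\xi\bigr)^{1/4}+\frac1d\Bigr).
\]
Choose $d$, and then $\theta$, so that this is at most $\xi/(12k^3)$.

The identification with $s=1$ gives $I_{i+1}(F,g+1)=I_i(F,g)$. Thus the $k$ functions
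$I_i(F,\cdot)$ have a common mean. By Chebyshev's inequality, for all but a $\xi/3$ fraction
of the functions $g$, all $k$ values lie within $1/(2k)$ of this mean. For those $g$, we have
$I_i\le I/k+1/k$ for every $i$.
\end{proof}

\section{Reduction to two weights}\label{sec:reduction}

To split probes, we use the hardness of vertex cover in almost bipartite graphs.

\begin{theorem}[Bansal and Khot~\cite{bk}]\label{thm:bk}
Assume the UGC. For every $\sigma>0$, it is NP-hard to distinguish between the following
cases for a graph $Q$ on $N$ vertices: $Q$ has two disjoint independent sets $V_0,V_1$, each
of size at least $(1/2-\sigma)N$; or every independent set of $Q$ has size at most
$\sigma N$.
\end{theorem}

Fix $h\ge1$. We choose the constants in the following order.
\begin{enumerate}
\item Take $w$ and $k$ from Theorem~\ref{thm:gadget}. Put $\kappa=(k+4)/w$ and
      $\xi=w/(2k+8)$.
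\item Take $m$ and $\eta_0$ from Lemma~\ref{lem:balance}. Put
      $\eta=\min\{\eta_0,\,w/(6km)\}$, and take $R$ and $D$ from the UGC.
\item Let $n_0$ be the number of vertices of one gadget with $q=2^m$. Put
      $\sigma=\xi/n_0^3$.
\end{enumerate}
Apply both hardness reductions to the same satisfiability instance. This gives a unique
game and a graph $Q$. In the \emph{yes case}, the game has value at least $1-\eta$ and $Q$
has the sets $V_0,V_1$. In the \emph{no case}, the game has value at most $\eta$ and the
independent sets of $Q$ have size at most $\sigma N$.

\subsection{The instance}

Build the types of Definition~\ref{def:glue}. Let $W_{XY}$ be the weight of the pair of
types $X,Y$ in the cost function $|E|^m\Psi$. Each face contributes a constant number of
types and edges, of constant total weight. Each element of $P^m$ is a corner of at most
$D^m$ faces, so each type also occurs in at most $D^m$ faces. Hence there is a constant $A$
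such that:
\begin{itemize}
\item every $W_{XY}$ is at most $A$;
\item there are at most $A|E|^m$ types and at most $A|E|^m$ edges;
\item at most $A$ types occur in the faces that have any one given corner.
\end{itemize}

We simulate the weights by densities, following the random expansion of Chawla et
al.~\cite{cmsy}, which is also used in~\cite{cx}. Put $\zeta=w/A^2$. For a large constant
$n_1$ and every $p\in[0,1]$, there is a bipartite graph $G_p$ with sides of size $n_1$ that
has the following property. For every partition of its vertices, the number of its edges
inside clusters is within $\zeta n_1^2$ of $p$ times the number of left--right pairs inside
clusters, and the same holds between clusters. Indeed, by Hoeffding's inequality, a random
graph of density $p$ fails with probability at most
$4(2n_1)^{2n_1}e^{-2\zeta^2n_1^2}<1$. Since $n_1$ is constant, $G_p$ can be found by
exhaustive search.

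Replace each type $X$ with the \emph{cloud} $\{X\}\times[n_1]\times V(Q)$. For each edge
$XY$, fix an orientation. The pair $(X,s,\nu),(Y,s',\nu')$ receives weight $c$ and the sign
of $XY$ whenever $(s,s')$ is an edge of $G_{W_{XY}/A}$. Call these pairs \emph{heavy}. All
other pairs are negative and have weight $1$. There are two kinds of cannot-links.
\begin{enumerate}[label=(H\arabic*)]
\item If two points of one gadget copy differ in every coordinate, every pair between their
      clouds is a cannot-link.
\item If $v,v'$ are distinct probes of one bundle and $\nu\nu'\in E(Q)$, then
      $(v,s,\nu),(v',s',\nu')$ is a cannot-link for all $s,s'$.
\end{enumerate}
The construction takes polynomial time. The partition into singletons is feasible.

We measure cost in units of $U=c\,n_1^2N^2|E|^m/A$. For a partition $\calP$ of the instance
and an edge $XY$, let $\pi_{XY}$ be the fraction of all pairs between the two clouds on
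which $\calP$ disagrees with the sign of $XY$. Put
\[
 \overline\Psi(\calP)=|E|^{-m}\sum_{XY}W_{XY}\,\pi_{XY}.
\]
Apply the defining property of $G_{W_{XY}/A}$ for each edge $XY$ and each choice of
$\nu,\nu'$. Since $\zeta A^2=w$, we obtain
\begin{equation}\label{eq:heavy}
 \bigl|\,(\text{cost of }\calP\text{ on heavy pairs})/U-\overline\Psi(\calP)\bigr|\le w .
\end{equation}
The same bound holds for the positive and negative parts separately.

\subsection{The yes case}

\begin{lemma}\label{lem:yes}
Let $c\ge A^3/w$. In the yes case, there is a feasible partition $\calP$ with
\[
 \cost^+(\calP)\le\Bigl(\frac{k+3}2+3w\Bigr)U,\qquad \cost^-(\calP)\le4wU .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a labeling satisfying at least a $1-\eta$ fraction of the edges. Extend it
entrywise to $P^m$, and fix a linear order on $P^m$. Clusters are named by pairs in
$P^m\times[R]^m$. Vertices not assigned to a named cluster remain singletons.

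\emph{Points.}
For a point $(F,g,u)$, let $\omega_0$ be the least corner occurring in $u$. Let $a$ be the
token with $a|_{\omega_0}=\ell(\omega_0)$, and put $j=g(a)$. Send the whole cloud to the
cluster $(u_j,a|_{u_j})$. This rule uses tokens only through the span, and it is unchanged
by the shifts in Definition~\ref{def:glue}. So it is well defined on types.

Suppose two points $u,u'$ of one copy go to the same cluster. A token of $F$ is determined
by its restriction to a corner, so they use the same token and the same $j$. Thus
$u_j=u'_j$, and (H1) is respected.

\emph{Probes.}
Call a face \emph{good} if $\ell$ satisfies all its edges. At most an $m\eta$ fraction of the
faces are not good, and the clouds of their probes remain singletons. In a good face, every
point uses the token $a_F$ given by $\ell$. So in a copy $(F,g)$, with $j^*=g(a_F)$, the
point $u$ goes to $S(u_{j^*})$, where $S(\omega)=(\omega,\ell(\omega))$.

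Send the whole cloud of a probe $(j^*,\omega,y)$ to $S(\omega)$. For a probe $(j,\omega,y)$
with $j\ne j^*$, send its vertices with $\nu\in V_0$ to $S(y^0_{j^*})$. If
$y^1_{j^*}\ne y^0_{j^*}$, also send those with $\nu\in V_1$ to $S(y^1_{j^*})$. In a bundle with
$j=j^*$, different probes go to different clusters. From any other bundle, each named
cluster receives vertices from only one of $V_0,V_1$. So (H2) is respected.

\emph{Heavy pairs.}
We evaluate $\overline\Psi$ term by term. In a copy over a good face, the first term
of~\eqref{eq:gadget} contributes at most $2$. A probe with $j=j^*$ is in the cluster of all its
neighbors. For any other probe, the cluster of each neighbor contains at least a
$1/2-\sigma$ fraction of its cloud. So the second term contributes at most
$(k-1)(1/2+\sigma)$. In a copy over any other face, the first two terms contribute at most
$3k$. The cluster of a point depends on only one value of $g$, at a token determined by
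$(F,u)$. So the last term of~\eqref{eq:psi} contributes at most $w$. The positive part of
$\overline\Psi$ is therefore at most
\[
 \frac{k+3}2+k\sigma+3km\eta+w\le\frac{k+3}2+2w .
\]

Only good faces contribute to the negative part. The index $j^*$ contributes at most $w$. For
$j\ne j^*$, the clouds of $(j,\omega,y)$ and $(j,\omega,y')$ meet a common cluster only if $y$
and $y'$ share an element in coordinate $j^*$. This has probability at most $4/q$. So the
negative part is at most $w(1+4k/q)\le2w$. By~\eqref{eq:heavy}, passing to the actual heavy
pairs adds at most $w$ to each part.

\emph{Pairs of weight one.}
A cluster whose name begins with $\omega$ meets only clouds of types that occur in faces with
corner $\omega$. So it has at most $An_1N$ vertices. The instance has at most $A|E|^mn_1N$
vertices. The number of pairs inside clusters is thus at most
$A^2|E|^mn_1^2N^2=A^3U/c\le wU$.
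\end{proof}

\subsection{The no case}

\begin{lemma}\label{lem:no}
In the no case, every feasible partition $\calP$ has
$\cost(\calP)\ge\bigl(k+3+(h-2)w\bigr)U$.
\end{lemma}

\begin{proof}
Choose a random representative $(X,s_X,\nu_X)$ for every type $X$. All choices are
independent, except that the probes of a bundle share one value of $\nu$. Restricting $\calP$
to the representatives gives a random partition $\calR$ of the types. No edge joins two
probes of one bundle, because negative edges have $y\ne y'$. The representatives of the two
ends of an edge are therefore independent. By~\eqref{eq:heavy},
\begin{equation}\label{eq:project}
 \E\,\Psi(\calR)=\overline\Psi(\calP)\le\cost(\calP)/U+w .
\end{equation}

By (H1), every copy satisfies (A1). For (A2), fix a copy, a point $u$, and distinct probes
$v,v'$ of one bundle. Condition on all choices except the value $\nu$ of that bundle. Consider
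the set of $\nu$ for which both $(v,s_v,\nu)$ and $(v',s_{v'},\nu)$ lie in the cluster of the
representative of $u$. By (H2), this set is independent in $Q$. So it is hit with probability
at most $\sigma$. Let $\iota(\calR)$ be the fraction of copies on which $\calR$ is not
admissible. A union bound gives $\E\,\iota(\calR)\le n_0^3\sigma=\xi$.

We claim that every outcome satisfies
\[
 \Psi(\calR)\ge(k+3+hw)\bigl(1-\xi-\iota(\calR)\bigr).
\]
This is clear if $\Psi(\calR)>k+4$. Otherwise~\eqref{eq:psi} gives
$\E_F\sum_a\rho_F(a)\le\kappa$. By Lemma~\ref{lem:balance}, at least a $1-\xi-\iota(\calR)$
fraction of the copies are both balanced and admissible. Theorem~\ref{thm:gadget} applies to
each of them, which proves the claim.

Taking expectations, $\E\,\Psi(\calR)\ge k+3+hw-2\xi(k+4)=k+3+(h-1)w$. Together
with~\eqref{eq:project}, this proves the lemma.
\end{proof}

\subsection{Proof of the main theorem}

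\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
Run the reduction with $h=4\lceil\beta\rceil+10$. Put
\[
 \delta=w/k,\qquad c_0=A^3/w,\qquad \Theta=\bigl(k+3+(h-3)w\bigr)U .
\]
Since $k\ge6$ and $w\le1/2$, we have $(k+3)/2+3w\le k$. In the yes case, the partition of
Lemma~\ref{lem:yes} therefore satisfies
\[
 (2+\delta)\cost^+(\calP)+\beta\cost^-(\calP)\le(k+3+6w+w+4\beta w)\,U\le\Theta .
\]
In the no case, Lemma~\ref{lem:no} shows that every feasible partition costs at least
$\Theta+wU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:bicriteria} with $\beta=3$. Since $2+\delta\le3$, the optimum is at most
$\Theta/(2+\delta)$ in case~(i). It exceeds $\Theta$ in case~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Take an $n$-vertex instance from Theorem~\ref{thm:main}. Replace every cannot-link with a
negative pair of weight $3cn^2$. On feasible partitions, this lowers the cost by a fixed
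nonnegative amount, namely the weight of the positive cannot-links. The partition into
singletons costs less than $cn^2$. So every $(2+\delta)$-approximate partition of the new
instance is feasible, and it is $(2+\delta)$-approximate for the original instance. Dividing
all weights by $c$ gives an instance with $\alpha=1/c$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Under the UGC, the factor two of~\cite{cx} does not extend to all constant weight ratios. Our
proof leaves three questions open.

\paragraph{The threshold.}
We do not determine the best ratio for large fixed $c$. Our excess is $\delta=w/k$, where $w$
is limited by~\eqref{eq:L} and $k$ by the lemmas of Section~\ref{sec:structure}. We have not
tried to optimize either. Probes that fix a constant fraction of the coordinates might
remove the dependence on $k$.

\paragraph{Small weight ratios.}
The size of $c$ is used only at the end of Lemma~\ref{lem:yes}, to make the pairs of weight
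one negligible. The proof says nothing about $c=2$, or about $c$ close to one. It would be
interesting to find the largest $c$ for which ratio $2+\eps$ is still attainable.

\paragraph{Weighted cluster deletion.}
The unweighted lower bound already holds for cluster deletion, where every negative pair is a
cannot-link~\cite{adriaens,akv,cx}. Our excess needs negative pairs that the intended solution
pays for. Without them, one can let $t$ grow in Table~\ref{tab:costs}, and the ratio returns to
two. The construction therefore gives no lower bound above two for cluster deletion with
bounded weights.

\begin{thebibliography}{99}
\small

\bibitem{adriaens} F.~Adriaens.
CKR partitions and lower bounds for constrained correlation clustering and variants.
arXiv:2608.08291, 2026.

\bibitem{akv} S.~Azizeddin, E.~Kipouridis, and N.~Varma.
Constrained correlation clustering: Towards optimality. arXiv:2608.05700, 2026.

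\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.

\bibitem{bk} N.~Bansal and S.~Khot.
Optimal long code test with one free bit. In \emph{FOCS}, 2009.

\bibitem{bavarian} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L. Rivest, and M.~Sudan.
Optimality of correlated sampling strategies. \emph{Theory of Computing}, 16, 2020.

\bibitem{broder} A.~Z. Broder.
On the resemblance and containment of documents.
In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{clusterlp} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl.
Understanding the cluster linear program for correlation clustering. In \emph{STOC}, 2024.

\bibitem{cx} Y.~Cao and Y.~Xu.
Optimal approximation for constrained correlation clustering via Repulsion.
arXiv:2611.04784, 2026.

\bibitem{ckkrs} S.~Chawla, R.~Krauthgamer, R.~Kumar, Y.~Rabani, and D.~Sivakumar.
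On the hardness of approximating multicut and sparsest-cut.
\emph{Computational Complexity}, 15(2):94--114, 2006.

\bibitem{cmsy} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev.
Near optimal LP rounding algorithm for correlation clustering on complete and complete
$k$-partite graphs. In \emph{STOC}, 2015.

\bibitem{evw} A.~Ene, J.~Vondr\'ak, and Y.~Wu.
Local distribution and the symmetry gap: Approximability of multiway partitioning problems.
In \emph{SODA}, 2013. arXiv:1503.03905.

\bibitem{fll} C.~Fan, D.~Lee, and E.~Lee.
Pseudometric-weighted correlation clustering via spectral preclustering.
arXiv:2609.17403, 2026.

\bibitem{feige} U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{friedgut} E.~Friedgut, with an appendix by J.~Bourgain.
Sharp thresholds of graph properties, and the $k$-SAT problem.
\emph{Journal of the AMS}, 12(4):1017--1054, 1999.

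\bibitem{gs} D.~Garc\'ia-Soriano and A.~Schohn.
Approximate dual separation for the cluster LP: a 1.387-approximation for correlation
clustering. arXiv:2607.27829, 2026.

\bibitem{hopkins} M.~Hopkins.
Hypercontractivity on HDX II: Symmetrization and $q$-norms.
In \emph{STOC}, 2025. arXiv:2408.16687.

\bibitem{jkmm} J.~Jafarov, S.~Kalhan, K.~Makarychev, and Y.~Makarychev.
Correlation clustering with asymmetric classification errors.
In \emph{ICML}, 2020. arXiv:2108.05696.

\bibitem{kkl} J.~Kahn, G.~Kalai, and N.~Linial.
The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem{kllm} P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer.
Hypercontractivity for global functions and sharp thresholds.
\emph{Journal of the AMS}, 37, 2024.

\bibitem{khot} S.~Khot.
On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships: Metric
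labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639, 2002.

\bibitem{kz} A.~Kupavskii and D.~Zakharov.
Spread approximations for forbidden intersections problems.
\emph{Advances in Mathematics}, 445, 2024.

\bibitem{mnrs} R.~Manokaran, J.~Naor, P.~Raghavendra, and R.~Schwartz.
SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling.
In \emph{STOC}, 2008.

\bibitem{mr} D.~Moshkovitz and R.~Raz.
Two-query PCP with subconstant error. \emph{Journal of the ACM}, 57(5), 2010.

\bibitem{openai} OpenAI.
The Unique Games Theorem. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{vzw} A.~van Zuylen and D.~P. Williamson.
Deterministic pivoting algorithms for constrained ranking and clustering problems.
\emph{Mathematics of Operations Research}, 34(3):594--620, 2009.

\end{thebibliography}
\end{document}
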